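\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\newcommand{\Mc}{M^{(c)}}
\newcommand{\Mr}{M^{(r)}}

\begin{document}

\title{Bounding Causality Regret with Maximal Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the finite sample bound of Schamberg and Coleman on the causality regret of their estimator of sample path causal influence. The regret hypothesis forces each prediction to dominate a multiple of the reference distribution, and the bound follows from this fact and one identity. The proof uses neither auxiliary lemmas nor Pinsker's inequality. It keeps the original assumptions and constants, and it also yields a bound that is linear in the regrets of the predictors. As in the original proof, the issued predictions are held fixed when the worst case regret is computed. We show that this convention is needed: if the predictor is rerun on each alternative sequence, the pathwise statement is false. For that notion of regret we prove a bound in expectation.
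\end{abstract}

\begin{IEEEkeywords}
Causality, Relative Entropy, Sequential Prediction, Regret.
\end{IEEEkeywords}

\section{Introduction}

In the tradition of Granger \cite{granger}, the influence of a time series $Y$ on a time series $X$ is judged by how much the past of $Y$ helps to predict $X$. Directed information \cite{massey} quantifies this help on average. Schamberg and Coleman \cite{sc18,sc20} quantify it along a single realization, as the relative entropy between the distributions of the next sample given the past with and without $Y$. They estimate these distributions with two sequential predictors, and call the cumulative error of the resulting estimate the \emph{causality regret}.

This raises the question: \emph{``Do two good predictors make a good estimator of causal influence?''} The main theorem of \cite{sc20} answers it by bounding the causality regret in terms of the worst case regrets of the predictors. Its proof weakens a bound on maximal log-likelihood ratios to a bound on relative entropies, and then uses Pinsker's inequality to recover information about individual probabilities. We show that this detour can be removed, because the maximal ratio already controls every individual probability.

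Our contributions are the following:
\begin{itemize}
\item A direct proof of \cite[Theorem 1]{sc20}, with the same assumptions and constants.
\item A second bound from the same argument, which is linear in the two regrets.
\item A counterexample showing that the theorem requires the convention on worst case regret that its original proof uses, and a substitute in expectation under the other convention.
\end{itemize}

Section \ref{related} reviews earlier work. Section \ref{estimation} defines the estimator and states the results, and Section \ref{discussion} concludes. The whole proof of the theorem is in Appendix \ref{app:thm}. The two propositions on the regret convention, which the theorem does not use, are proved in Appendix \ref{app:props}.

\subsection{Notation and Definitions}

The processes $X$, $Y$, and $Z$ take values in finite alphabets $\mc{X}$, $\mc{Y}$, and $\mc{Z}$. Realizations are written in lowercase, with $x^n\triangleq(x_1,\dots,x_n)$. The set of distributions on $\mc{X}$ is $\mc{P}$. We write $\log$ for the base two logarithm and $\ln$ for the natural one. For $p,p'\in\mc{P}$, the relative entropy is:
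\begin{equation*}
\kl{p}{p'}\triangleq\sum_x p(x)\log\frac{p(x)}{p'(x)}\ge 0.
\end{equation*}
A sum weighted by a distribution runs over the support of that distribution. Numbered results of \cite{sc20} refer to its arXiv version.

\section{Related Work}\label{related}

\subsection{Causality Regret}

The bound first appeared in \cite{sc18} for predictors with a bounded log ratio, and in the form treated here in \cite{sc20}. These papers share one argument, and we know of no other. A first lemma bounds a sum of relative entropies by the regret \cite[Lemma 2]{sc20}. A second combines it with the Pinsker and Cauchy--Schwarz inequalities to compare expectations \cite[Lemma 3]{sc20}. A chain of reverse and ordinary triangle inequalities then reduces the theorem to these lemmas.

We retain three things from that argument: the choice of a worst symbol in each round, the three error terms, which we collect in one identity, and the final use of Cauchy--Schwarz. The difference is the comparison of the two distributions within a round, which here amounts to subtracting a multiple of one from the other.

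\subsection{Maximal Likelihood Ratios}

Splitting off from one distribution the largest possible multiple of another is a classical device, familiar from Doeblin's treatment of Markov chains. The multiple is determined by the maximal log-likelihood ratio, also called the max-relative entropy. Gour and Tomamichel \cite{gt} and Audenaert et al. \cite{aud} use this splitting to prove continuity properties of relative entropies. We claim only its application to causality regret.

\subsection{Universal Prediction}

Time averages of the estimator were studied by Jiao et al. \cite{jiao} as estimates of the directed information rate. Passing from log-loss redundancy to other expected errors through Pinsker's inequality is a standard method, described by Merhav and Feder \cite{mf}. Proposition \ref{prop:mean} follows that method. It also uses an estimate of the mean absolute log-likelihood ratio due to Pinsker and Barron (see \cite{barron}), whose derivation we include.

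\section{Estimating the Causal Measure}\label{estimation}

At time $i$, the \emph{complete} history is $(x^{i-1},y^{i-1},z^{i-1})$ and the \emph{restricted} history is $(x^{i-1},z^{i-1})$. The causal measure $C_{Y\to X}(i)$ is the relative entropy between the conditional distributions of $X_i$ given these two histories, in that order.

Fix observations $(x^n,y^n,z^n)$. Let $\hat p_i,\hat q_i\in\mc{P}$ be the predictions issued from the complete and restricted histories. Each predictor is compared with a reference class, $\tilde{\mc{P}}_n^{(c)}$ or $\tilde{\mc{P}}_n^{(r)}$, contained in $\mc{P}^n$. The worst case regret of the complete predictor is:
\begin{equation}\label{regret}
R_n^{(c)}\triangleq\sup_{\xi^n\in\mc{X}^n}\ \sup_{\tilde p\in\tilde{\mc{P}}_n^{(c)}}\ \sum_{i=1}^n\log\frac{\tilde p_i(\xi_i)}{\hat p_i(\xi_i)}
\end{equation}
where sequences to which $\tilde p$ gives probability zero are ignored. The restricted regret $R_n^{(r)}$ is defined in the same way.

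\begin{remark}\label{rem:fixed}
The distributions in \eqref{regret} may depend on the observations, but they stay fixed as $\xi^n$ varies. The proof of \cite[Lemma 2]{sc20} uses this convention when it bounds a sum of suprema over symbols by a supremum over sequences. Section \ref{adaptive} shows that the theorem fails without it.
\end{remark}

Let $(p_1,\dots,p_n)\in\tilde{\mc{P}}_n^{(c)}$ and $(q_1,\dots,q_n)\in\tilde{\mc{P}}_n^{(r)}$ minimize the cumulative log-loss in their classes. In the notation of \cite{sc20}, $p_i,q_i,\hat p_i,\hat q_i$ are $p^{(c)*}_{X_i},p^{(r)*}_{X_i},\hat p^{(c)}_{X_i},\hat p^{(r)}_{X_i}$. The estimate, its reference value, and the causality regret are:
\begin{gather*}
\hat C_{Y\to X}(i)\triangleq\kl{\hat p_i}{\hat q_i},\qquad C^*_{Y\to X}(i)\triangleq\kl{p_i}{q_i},\\
CR(n)\triangleq\sum_{i=1}^n\left|\hat C_{Y\to X}(i)-C^*_{Y\to X}(i)\right|.
\end{gather*}
We abbreviate the finite regret bounds $\Mc(n)$ and $\Mr(n)$ to $\Mc$ and $\Mr$. The two assumptions of \cite{sc20} are as follows.

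\begin{assumption}\label{as:abs}
For each $i$, the predictions $\hat p_i$ and $\hat q_i$ have the same support. Thus $g_i(x)\triangleq\log\big(\hat p_i(x)/\hat q_i(x)\big)$, taken to be zero off that support, is finite.
\end{assumption}

\begin{assumption}\label{as:ref}
The numbers $a_i\triangleq\sum_x p_i(x)\log\big(q_i(x)/\hat q_i(x)\big)$ satisfy $\sum_{i=1}^n|a_i|\le\Mr$.
\end{assumption}

\begin{theorem}[Schamberg and Coleman \cite{sc20}]\label{thm:main}
Suppose that $R_n^{(c)}\le\Mc$ and $R_n^{(r)}\le\Mr$. For all observations satisfying Assumptions \ref{as:abs} and \ref{as:ref}:
\begin{equation}\label{bound}
CR(n)\le\Mc+\Mr+\frac{\|\vec c_n\|_2}{\sqrt2}\sqrt{\Mc}
\end{equation}
where $\vec c_n=[c_1,\dots,c_n]$ and $c_i\triangleq\sum_x|g_i(x)|$.
\end{theorem}

\noindent The proof is given in Appendix \ref{app:thm}. Changing its last step gives a second bound:

\begin{corollary}\label{cor:linear}
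Under the same hypotheses:
\begin{equation}\label{linear}
CR(n)\le\Mc+\Mr+(\ln2)\,\Mc\max_i c_i.
\end{equation}
\end{corollary}

\noindent If $|g_i(x)|\le L$ for all $i$ and $x$, then \eqref{bound} gives a last term of $L|\mc{X}|\sqrt{n\Mc/2}$. The last term of \eqref{linear} is at most $L|\mc{X}|\Mc\ln2$, which is no larger whenever $\Mc\le n$.

\subsection{Addressing Adaptive Regret}\label{adaptive}

In universal prediction, the predictor and the references are usually regarded as rules, and are rerun on each sequence. In \eqref{regret}, $\hat p_i$ and $\tilde p_i$ then become functions of $\xi^{i-1}$ and the past side information. We call the resulting quantity, maximized also over the side information, the \emph{adaptive regret}. The context tree weighting bounds used in the simulations of \cite{sc20} are of this kind.

The two notions can be far apart. Against all i.i.d.\ references, adaptive regret of order $\log n$ is attainable \cite{mf}. The regret \eqref{regret} against that class is at least $\max_x\sum_i\log(1/\hat p_i(x))\ge n\log|\mc{X}|$, as one sees by taking point masses. It would therefore be desirable to have Theorem \ref{thm:main} for adaptive regret, but no proof can provide this:

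\begin{proposition}\label{prop:counter}
For every even $n\ge5000$, there are binary observations, reference classes, and predictors with adaptive regrets at most $\Mc=\Mr=1$, such that Assumptions \ref{as:abs} and \ref{as:ref} hold, $CR(n)>n/50$, and \eqref{bound} fails.
\end{proposition}

\noindent The example is given in Appendix \ref{app:counter}. When the model is correctly specified, adaptive regret does control the expected error:

\begin{proposition}\label{prop:mean}
Let the observations be random, and let $p_i$ and $q_i$ now denote the true complete and restricted conditional distributions, also in the definition of $a_i$. Suppose that these rules belong to the respective reference classes, that the adaptive regrets are at most $\Mc$ and $\Mr$, and that Assumption \ref{as:abs} holds almost surely. Then:
\begin{equation}\label{mean}
E\sum_{i=1}^n\left|\hat C_{Y\to X}(i)-C_{Y\to X}(i)\right|
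\le\Mc+\Mr+\sqrt{\tfrac12\Mc E\|\vec c_n\|_2^2}+\sqrt{3n\Mr}.
\end{equation}
The last term may be omitted if Assumption \ref{as:ref} holds in expectation.
\end{proposition}

\noindent The proof is given in Appendix \ref{app:mean}.

\section{Discussion}\label{discussion}

The hypothesis of Theorem \ref{thm:main} bounds a sum of maximal log-likelihood ratios. Using it in that form shortens the proof and gives the linear bound \eqref{linear}. The regret \eqref{regret} enters only through \eqref{budget} below, which concerns the single reference $(p_1,\dots,p_n)$. Hence $\Mc$ may be replaced in \eqref{bound} and \eqref{linear} by the left side of \eqref{budget}, which can be computed from the data for any predictor.

For adaptive regret, a natural next step is to seek good high probability versions of Proposition \ref{prop:mean}. Frey, Manton, and Zhu \cite{fmz} study the corresponding question for prediction under bounded losses.

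\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

For each round, define:
\begin{equation*}
m_i\triangleq\max_{x:\,p_i(x)>0}\log\frac{p_i(x)}{\hat p_i(x)},\qquad\epsilon_i\triangleq1-2^{-m_i}.
\end{equation*}
A mean is at most a maximum, so $0\le\kl{p_i}{\hat p_i}\le m_i$. Taking $\tilde p_i=p_i$ in \eqref{regret}, with each $\xi_i$ a maximizing symbol, gives:
\begin{equation}\label{budget}
\sum_{i=1}^n m_i\le\Mc.
\end{equation}

The function $w_i\triangleq\hat p_i-(1-\epsilon_i)p_i$ is non-negative and sums to $\epsilon_i$. Thus $p_i(x)-\hat p_i(x)=\epsilon_ip_i(x)-w_i(x)$ is a difference of two numbers in $[0,\epsilon_i]$, and for every $x$:
\begin{equation}\label{close}
|p_i(x)-\hat p_i(x)|\le\epsilon_i\le\sqrt{m_i/2}
\end{equation}
where the second inequality holds because $m_i\ge m_i\ln2=\int_0^{\epsilon_i}\frac{dt}{1-t}\ge\int_0^{\epsilon_i}4t\,dt=2\epsilon_i^2$.

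On the support of $p_i$ we have $\log\frac{p_i}{q_i}=\log\frac{p_i}{\hat p_i}-\log\frac{q_i}{\hat q_i}+g_i$, with all terms finite by \eqref{budget} and the two assumptions. Averaging under $p_i$ and subtracting $\sum_x\hat p_i(x)g_i(x)$ yields:
\begin{equation}\label{identity}
\kl{p_i}{q_i}-\kl{\hat p_i}{\hat q_i}=\kl{p_i}{\hat p_i}-a_i+\sum_x\big(p_i(x)-\hat p_i(x)\big)g_i(x).
\end{equation}
The right side is at most $m_i+|a_i|+\epsilon_ic_i$ in absolute value. Therefore:
\begin{align}
CR(n)&\le\Mc+\Mr+\sum_{i=1}^n\epsilon_ic_i\label{summed}\\
&\le\Mc+\Mr+\|\vec c_n\|_2\sqrt{\Mc/2}\label{final}
\end{align}
where \eqref{summed} uses \eqref{budget} and Assumption \ref{as:ref}, and \eqref{final} is the Cauchy--Schwarz inequality with $\sum_i\epsilon_i^2\le\Mc/2$. \qed

\medskip
Corollary \ref{cor:linear} follows from \eqref{summed} and \eqref{budget}, since $\epsilon_i=1-e^{-m_i\ln2}\le m_i\ln2$.

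\section{Proof of Propositions}\label{app:props}

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Let $\mc{X}=\mc{Y}=\{0,1\}$, let $Z$ be constant, and let $u$ be the uniform distribution on $\mc{X}$. The restricted class contains only $(u,\dots,u)$, and $\hat q_i=u$. The restricted regret and every $a_i$ are then zero.

Let $v_i$ give probability $3/4$ to the symbol $y_{i-1}$, with $y_0\triangleq1$. The complete class consists of $(u,\dots,u)$ and $(v_1,\dots,v_n)$, and the complete predictor is their Bayesian mixture:
\begin{equation*}
\hat p_i\triangleq\frac{u+\Lambda_{i-1}v_i}{1+\Lambda_{i-1}},\qquad
\Lambda_i\triangleq\prod_{j=1}^i\frac{v_j(x_j)}{u(x_j)},\qquad\Lambda_0\triangleq1.
\end{equation*}
Both predictors have full support, so Assumption \ref{as:abs} holds. Since $\hat p_i(x_i)/u(x_i)=(1+\Lambda_i)/(1+\Lambda_{i-1})$, every pair of sequences satisfies:
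\begin{equation*}
\prod_{i=1}^n\hat p_i(x_i)=\frac12\prod_{i=1}^n u(x_i)+\frac12\prod_{i=1}^n v_i(x_i).
\end{equation*}
The adaptive regret is thus at most one.

Now let $n=2k$, let every $y_i$ equal $1$, and let $x^n$ consist of $k$ ones followed by $k$ zeros. Then $\Lambda_n=(3/4)^k<1$, so the best complete reference is uniform and $C^*_{Y\to X}(i)=0$ for all $i$. For $i\le k$ we have $\Lambda_{i-1}\ge1$, hence $\hat p_i(1)\ge5/8$ and:
\begin{equation*}
\hat C_{Y\to X}(i)\ge\frac58\log\frac54+\frac38\log\frac34>\frac1{25}.
\end{equation*}
It follows that $CR(n)>k/25$. On the other hand, $\hat p_i(1)\in[1/2,3/4]$ in every round, so $c_i=\log\big(\hat p_i(1)/\hat p_i(0)\big)\le\log3<1.6$. The right side of \eqref{bound} is at most $2+1.6\sqrt k$, which is less than $k/25$ for $k\ge2500$. \qed

\subsection{Proof of Proposition \ref{prop:mean}}\label{app:mean}

Here we use Pinsker's inequality (see, e.g., \cite{sv}), which states that for $p,p'\in\mc{P}$ and $A\subseteq\mc{X}$:
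\begin{equation}\label{pinsker}
|p(A)-p'(A)|\le\sqrt{\tfrac{\ln2}{2}\kl{p}{p'}}.
\end{equation}
Put $d_i\triangleq\kl{p_i}{\hat p_i}$ and $d_i'\triangleq\kl{q_i}{\hat q_i}$. The adaptive regret bound gives $\sum_i\log\big(p_i(X_i)/\hat p_i(X_i)\big)\le\Mc$ almost surely. Given the complete history, the $i$th term has mean $d_i$, so $E\sum_id_i\le\Mc$. Likewise $E\sum_id_i'\le\Mr$.

Almost surely, the support of $p_i$ lies in the supports of $q_i$, $\hat p_i$, and $\hat q_i$, so \eqref{identity} holds. By \eqref{pinsker} for singletons, its right side is at most $d_i+|a_i|+c_i\sqrt{d_i/2}$ in absolute value. Summing, taking expectations, and applying Cauchy--Schwarz bounds the left side of \eqref{mean} by:
\begin{equation*}
\Mc+E\sum_{i=1}^n|a_i|+\sqrt{\tfrac12\Mc E\|\vec c_n\|_2^2}.
\end{equation*}
This proves the claim when Assumption \ref{as:ref} holds in expectation. In general, let $A_i\triangleq\{x:\hat q_i(x)>q_i(x)\}$. Then:
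\begin{align}
E|a_i|&\le E\left|\log\frac{q_i(X_i)}{\hat q_i(X_i)}\right|\label{jensen}\\
&=E\left[d_i'+2\sum_{x\in A_i}q_i(x)\log\frac{\hat q_i(x)}{q_i(x)}\right]\label{negpart}\\
&\le E\left[d_i'+\tfrac{2}{\ln2}\big(\hat q_i(A_i)-q_i(A_i)\big)\right]\label{tangent}\\
&\le E\left[d_i'+\sqrt{3d_i'}\right]\label{usepinsker}
\end{align}
where \eqref{jensen} is Jensen's inequality given the complete history, \eqref{negpart} follows by conditioning on the restricted history, \eqref{tangent} uses $\ln t\le t-1$, and \eqref{usepinsker} uses \eqref{pinsker} and $2/\ln2<3$. By Cauchy--Schwarz, $E\sum_i|a_i|\le\Mr+\sqrt{3n\Mr}$, which gives \eqref{mean}. \qed

\end{document}
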